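\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_{\ast}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{\textbf{Robust adaptive Lasso in high-dimensional logistic regression with mislabelled responses: optimal oracle properties}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive LASSO with density power divergence loss was proposed for logistic regression with contaminated data, but its oracle properties were stated only for clean data. We establish them when each label is flipped with a probability that is at most $\eps$ and may depend arbitrarily on the observation. The $p$ covariates are Gaussian with unknown covariance, and the $s$-sparse regression vector has an unknown size $B=\max\{1,\|\beta_0\|_2\}$ that may diverge. Put $N=n/B$. For $\eps<1/3$ and $N\gtrsim s\log p$, new adaptive weights, computable in polynomial time, give exact variable selection once the nonzero coefficients exceed a constant multiple of
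\[
\sqrt{\frac{\log p}{N}}+\frac{\eps}{\sqrt{\log(e+N\eps^2/\log p)}}.
\]
This threshold is minimax optimal up to constants, and the bound $1/3$ is exact. In particular, vanishing coefficients are recovered while a fixed fraction of the labels is wrong. Under a further sparsity condition, the estimator has the normal limit of the clean-data oracle when $\eps=o(\sqrt{B/n})$, and no estimator achieves this for larger $\eps$.
\end{abstract}

\section{Introduction}\label{sec1}

In logistic regression a binary response $Y^*$ is related to explanatory variables $x\in\mathbb R^p$ by
\begin{equation}\label{model}
P(Y^*=1\mid x)=\pi(b_0+x^T\beta_0),\qquad \pi(u)=\frac{e^u}{1+e^u}.
\end{equation}
When $p$ exceeds the sample size $n$, one assumes that $S=\Supp(\beta_0)$ has at most $s\ll n$ elements. A procedure has the oracle properties if it finds $S$ and then estimates $\beta_0$ as if $S$ had been given (Fan and Li, 2001; Zou, 2006). For the penalized likelihood with correct labels these properties are well understood; see Fan et al.\ (2018) and the references there.

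Recorded labels are often wrong. Basu, Ghosh, Jaenada and Pardo (2021) therefore combined weighted $\ell_1$ penalties with the density power divergence (DPD) of Basu et al.\ (1998), and called the result the AW-DPD-LASSO. Their main theorems assert selection consistency and asymptotic normality for a fixed design. They require $s\max_{ij}|x_{ij}|=o(\sqrt n)$, weak correlation between active and inactive variables, and a curvature bound that keeps all linear predictors bounded. With adaptive weights they also require a good initial estimator and $\min_{j\in S}|\beta_{0j}|\gtrsim\sqrt{s\log p/n}$. Above all, they require clean data. The remark closing their Section~4 leaves the contaminated case open.

Several works bear on that question. Bianco et al.\ (2019) derived oracle properties of penalized robust estimators at the logistic model. Hung et al.\ (2018) studied divergence methods under mislabelling in fixed dimension, and Liu et al.\ (2019) obtained $\ell_2$ bounds for sparse models with corrupted samples. Zhang et al.\ (2020) learn a sparse halfspace under bounded label noise, with guarantees on the classification error. For correct labels, the effect of a large $\|\beta_0\|_2$ on estimation was determined by Hsu and Mazumdar (2024), Chardon et al.\ (2024) and Matsumoto and Mazumdar (2025).

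The closest result is due to Diakonikolas et al.\ (2026). For dense linear regression with standard Gaussian covariates and contaminated responses, they showed that the minimax $\ell_2$ error is $\sqrt{p/n}+\eps/\sqrt{\log(e+n\eps^2/p)}$. They also gave evidence that polynomial-time algorithms cannot improve on the order $\eps$. Two ideas used below are theirs: observations with extreme covariates resist response contamination, and Fano's inequality should be applied to matched contaminated laws.

In this paper we answer the question of Basu et al.\ (2021) for mislabelled responses and Gaussian designs. This model includes the label contamination in their simulations. We determine the smallest detectable coefficient, the largest tolerable fraction of wrong labels, and the range of $\eps$ in which the oracle normal limit survives. The selection threshold does not depend on $s$. It is attained in polynomial time and with unknown covariance, even when it is of smaller order than $\eps$. Thus the computational barrier found for dense estimation has no counterpart in exact selection. To our knowledge, none of these three limits was known.

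Section~\ref{sec2} defines the model and the estimator. Section~\ref{sec3} shows what no procedure can do, Section~\ref{sec4} states the matching oracle properties, and Section~\ref{sec5} constructs the weights. All proofs are in the Appendix.

\section{Adaptive DPD-LASSO for mislabelled responses}\label{sec2}

Let $(x_i,Y_i^*,Y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y^*,Y)$, where $Y^*$ follows \eqref{model}. Only $(x_i,Y_i)$ is observed. The \emph{mislabelling has level} $\eps$ if
\[
P(Y\ne Y^*\mid x,Y^*)\le\eps .
\]
Write $t=x^T\beta_0$, $\eta=b_0+t$ and $y=2Y-1$. The possible conditional laws of $Y$ are exactly those with
\begin{equation}\label{interval}
(1-\eps)\pi(\eta)\le P(Y=1\mid x)\le(1-\eps)\pi(\eta)+\eps .
\end{equation}
Equivalently, for some function $q$ with $|q|\le1$,
\begin{equation}\label{mean}
E[y\mid x]=(1-\eps)\tanh(\eta/2)+\eps q(x).
\end{equation}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $v_T$ is the restriction of $v$ to the index set $T$. We put
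\[
B=\max\{1,\|\beta_0\|\},\quad N=\frac nB,\quad \ell=\log p,\quad
\tau_n=\sqrt{\frac{\ell}{N}}+\frac{\eps}{\sqrt{\log(e+N\eps^2/\ell)}} .
\]
About $N$ observations lie near the decision boundary, so $N$ is the effective sample size. Errors are measured by
\[
\tn{v}^2=v^T(I+\beta_0\beta_0^T)^{-1}v=\min_{a\in\mathbb R}\{\|v-a\beta_0\|^2+a^2\}.
\]
This is the Euclidean norm orthogonally to $\beta_0$, and essentially a relative error along a large $\beta_0$. For bounded $B$ it is equivalent to $\|\cdot\|$.

For $\alpha>0$ the DPD loss is, with $\pi=\pi(u)$,
\[
\rho_\alpha(u,Y)=\pi^{1+\alpha}+(1-\pi)^{1+\alpha}-\Big(1+\frac1\alpha\Big)\{Y\pi^\alpha+(1-Y)(1-\pi)^\alpha\}.
\]
Its derivative in $u$ is $(1+\alpha)\psi(u,Y)$, where
\[
\psi(u,Y)=\omega(u)\{\pi(u)-Y\},\qquad \omega=\pi^\alpha(1-\pi)+\pi(1-\pi)^\alpha .
\]
An AW-DPD-LASSO estimator $(\widehat b,\widehat\beta)$ is a global minimizer over $\mathbb R^{1+p}$ of
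\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n\rho_\alpha(b+x_i^T\beta,Y_i)+\lambda\sum_{j=1}^p w(|\widetilde\beta_j|)\,|\beta_j| .
\end{equation}
We take $w(u)=1\{u=0\}$, and the initial estimator $\widetilde\beta\in\{-1,0,1\}^p$ is the output of Algorithm~1 in Section~\ref{sec5}. We take $\lambda$ large enough that \eqref{obj} amounts to a DPD fit on $\Supp(\widetilde\beta)$. Thus the weights perform the selection, and the DPD loss protects the final fit.

\section{Robustness: limits for arbitrary procedures}\label{sec3}

In this section $b_0=0$ and $x\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/K,K]$. The procedure may know $\Sigma$ and $\eps$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $B\ge1$, $p\ge20$ and $N\ge\ell$. There is $c=c(K)>0$ with the following property. For every estimator $\widehat S$ there are a $2$-sparse $\beta_0$, with $\|\beta_0\|=B$ and $\min_{j\in S}|\beta_{0j}|\ge c\tau_n$, and a mislabelling of level $\eps$, such that $P(\widehat S\ne S)\ge1/2$.
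\item[(b)] Let $\|\beta\|=B\ge1$. Under suitable mislabellings of level $\eps$, the parameters $\beta$ and $(1+\eps)\beta$ give the same law of the data. Consequently, for $u=\beta/B$, no estimator of $u^T\beta_0$ is asymptotically normal at both parameters, centred at the truth and with scale $O(B/\sqrt N)$, unless $\eps\sqrt N\to0$.
\item[(c)] If $\eps\ge1/3$, every parameter $\beta$ gives the same law of the data as the parameter $0$, under suitable mislabellings of level $\eps$.
\end{enumerate}
\end{theorem}

The likelihood falls far short of the limit in (b) when $B$ is large, even if the true model is given.

\begin{proposition}\label{prop:mle}
Let $\Sigma=I$ and $\beta_0=Be_1$. Flip with probability $\eps$ each label for which $2Y^*-1=\sign(t)$. Suppose that $N\to\infty$, $n\eps\to\infty$ and $\eps B^2\sqrt N\to\infty$. Then, for every fixed $A$, with probability tending to one the likelihood equations in the true model have no root with $|b|+\tn{\beta-\beta_0}\le A/\sqrt N$.
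\end{proposition}

\section{Oracle properties}\label{sec4}

Fix $K\ge1$ and $\eps_0\in(0,1/3)$. We use the following assumptions.
\begin{enumerate}
\item[\textbf{(B1)}] $x\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $|b_0|\le K$.
\item[\textbf{(B2)}] The mislabelling has level $\eps\le\eps_0$.
\item[\textbf{(B3)}] $p\ge n\ge2$, $\max\{1,|S|\}\le s$ and $N\ge C_0\,s\log p$.
\item[\textbf{(B4)}] $|\beta_{0j}|\ge C_0\tau_n$ for all $j\in S$.
\end{enumerate}
The procedure uses the bounds $K,\eps_0,\eps$ and $s$. It does not use $\Sigma$, $B$ or the mislabelling mechanism. We assume neither an irrepresentability condition nor the existence of a good initial estimator. The main result is the following.

\begin{theorem}\label{thm:select}
There is $C_0=C_0(K,\eps_0)$ such that, under (B1)--(B4), the polynomial-time Algorithm~1 returns $\widetilde\beta=\sign(\beta_0)$ with probability at least $1-1/p$.
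\end{theorem}

By Theorem~\ref{thm:lower}(a), Assumption (B4) is optimal up to the value of $C_0$. By Theorem~\ref{thm:lower}(c), the bound $1/3$ is exact. For example, if $30\%$ of the labels may be wrong and $N/\log p$ grows like a power of $n$, the threshold is of order $(\log n)^{-1/2}$.

We next turn to the global minimizers of \eqref{obj}. The loss $\rho_\alpha$ is bounded and nonconstant, hence not convex. The proofs of Basu et al.\ (2021) treat the objective as convex, so we do not rely on their results.

\begin{theorem}\label{thm:rate}
Fix $\alpha>0$ and $\lambda>2(1+\alpha)\sqrt K$. There are $C_0,C,\eps_*>0$, depending only on $(K,\eps_0,\alpha)$, with the following property. Assume (B1)--(B4), $\beta_0\ne0$ and $\eps\le\eps_*$. With probability at least $1-2/p-n^{-s}$, the objective \eqref{obj} has a global minimizer, and every global minimizer satisfies
\[
\widehat\beta_{S^c}=0,\qquad |\widehat b-b_0|+\tn{\widehat\beta-\beta_0}\le C\Big(\sqrt{\frac{s\log n}{N}}+\eps\Big).
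\]
On this event the global minimizers are exactly the unpenalized minimum DPD estimators in the true model.
\end{theorem}

The term $\eps$ cannot be reduced, by Theorem~\ref{thm:lower}(b). For the asymptotic distribution, let $\bar x=(1,x_S^T)^T$ and define the clean-data matrices
\[
H_\alpha=E[\omega(\eta)\pi'(\eta)\bar x\bar x^T],\qquad
\Omega_\alpha=E[\omega(\eta)^2\pi'(\eta)\bar x\bar x^T].
\]

\begin{theorem}\label{thm:normal}
Consider a sequence of models satisfying the assumptions of Theorem~\ref{thm:rate}, with $K,\eps_0,\alpha$ fixed and
\[
s(s+\log n)\log n=o(N),\qquad \eps\sqrt N\to0 .
\]
Then, for any measurable choice of global minimizer and any nonzero deterministic $u\in\mathbb R^{1+|S|}$,
\[
\frac{\sqrt n}{(u^TH_\alpha^{-1}\Omega_\alpha H_\alpha^{-1}u)^{1/2}}\;
u^T\begin{pmatrix}\widehat b-b_0\\ \widehat\beta_S-\beta_{0,S}\end{pmatrix}
\ \xrightarrow{\ \mathcal L\ }\ N(0,1).
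\]
\end{theorem}

\begin{remark}\rm
The contrast along $\beta_0$ has scale of order $B/\sqrt N$ in Theorem~\ref{thm:normal}. Hence the condition $\eps\sqrt N\to0$ is necessary for every estimator, by Theorem~\ref{thm:lower}(b). It allows $o(\sqrt{nB})$ wrong labels. For $B=\sqrt n$ this is $o(n^{3/4})$, whereas by Proposition~\ref{prop:mle} any diverging number can destroy the oracle rate of the likelihood.
\end{remark}

\section{Computational algorithm for the weights}\label{sec5}

To \emph{thin by} $\gamma\in\mathbb R^p$ means to keep each observation independently with probability $\exp\{-(\gamma^Tx)^2/2\}$. This device, taken from Diakonikolas et al.\ (2018), concentrates the sample near a hyperplane and keeps it Gaussian.

The algorithm has three steps.
\begin{itemize}
\item Step~1 finds the decision boundary and the scale $B$. It uses localization, as in Awasthi et al.\ (2017) and Zhang et al.\ (2020), and hard thresholding at an enlarged sparsity, as in Jain et al.\ (2014).
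\item Step~2 is an iterated adaptive LASSO (Zhang, 2010; Fan et al., 2018). It relies on the observation of Brillinger (1982) that Gaussian least squares estimates a multiple of $\beta_0$. The coefficients it misses have Euclidean norm $O(\eps+\sqrt{\ell/N})$, whatever $s$ is.
\item Step~3 is a stepwise search. It tests each variable only on observations where that variable's regression residual is extreme. Because Step~2 misses so little, logarithmically many rounds suffice, and each round can use fresh data.
\end{itemize}

Let $\bar\theta=\theta/\|\theta\|$, with $\bar0=0$ and $\sign(0)=0$. Put
\[
\kappa=\frac1{8\sqrt K},\quad \nu=\frac{\kappa}{16K},\quad h=\frac{\nu\kappa}{12},\quad s'=s+\lceil s/h^2\rceil,\quad r_k=(1-h)^k .
\]
Let $\mathcal H$ keep the $s'$ entries of a vector that are largest in absolute value. Since $\eps_0<1/3$, we can fix $\zeta\in(0,1)$ with
\[
\zeta':=(2+3\zeta)\eps_0/(1-\eps_0)<1 .
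\]
The constants $W,A_0,\dots,A_4$ depend only on $(K,\eps_0)$. They are chosen sufficiently large in this order, and $C_0$ is chosen last.

\medskip\noindent\textbf{Algorithm 1} [Initial sign estimator]
\begin{enumerate}
\item Read the first half of the sample sequentially, never reusing an observation. Put $\theta_0=0$ and $m_0=\lceil A_0s\ell\rceil$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $r_k\le1/W$, collect $m_0$ observations thinned by $\bar\theta_k/(Wr_k)$. If their average of $y\sign(\theta_k^Tx)$ is at most $1/3$, put $\gamma=\bar\theta_k/r_k$ and go to Step~2.
\item Collect $m_0$ observations thinned by $W\theta_k/r_k$, and let $\widehat g$ be their average of $yx$. Put
\[
\theta_{k+1}=\mathcal H\big(\theta_k+\nu r_k\{\widehat g+\kappa\sign(1-\|\theta_k\|)\bar\theta_k\}\big).
\]
\end{enumerate}
\item Thin the second half by $\gamma$. Split what remains into two parts of equal size $m$, discarding at most one observation. Let $(X,\mathbf y)$ be the first part, $\lambda_0=\sqrt{\ell/m}$ and $M_0=\Supp(\gamma)$. For $k=1,\dots,\lceil\log_2n\rceil$ compute
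\[
\mu^k\in\arg\min_v\Big\{\frac{\|\mathbf y-Xv\|^2}{2m}+A_1\lambda_0\|v_{M_{k-1}^c}\|_1\Big\},\qquad M_k=\{j:|\mu^k_j|>A_2\lambda_0\}.
\]
Let $M$ consist of $M_0$ and the indices of the $s$ entries of the last $\mu^k$ that are largest in absolute value.
\item Put $\bar\eps=\max\{\eps,A_4\lambda_0\}$, $L=\log(\bar\eps^2/\lambda_0^2)$, $R=\sqrt L/4$ and $J=\lceil A_3L\rceil$. Cut the second part into $2J$ blocks of size $m'=\lfloor m/(2J)\rfloor$. Repeat the following round, each time with two new blocks.
\begin{enumerate}
\item For each $j\le p$, regress $x_j$ on $x_{M\setminus\{j\}}$ by least squares in the first block. Let $\widehat z_j(x)$ be the fitted residual function and $\widehat\sigma_j$ the root mean squared residual.
\item Let $T_j$ be the average of $y\sign(\widehat z_j(x))$ over the observations of the second block with $|\widehat z_j(x)|>R\widehat\sigma_j$. \emph{Flag} $j$ if $|T_j|\ge(1+2\zeta)\bar\eps$.
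\item If some $j\notin M$ is flagged, add one such $j$ to $M$. Otherwise return $\widetilde\beta_j=\sign(T_j)1\{j\text{ is flagged}\}$, $j\le p$.
\end{enumerate}
\end{enumerate}
If the data run out or a quantity is undefined, the algorithm returns $0$. Apart from averaging and sorting, it solves $O(\log n)$ LASSO problems and $O(p\log n)$ least squares problems.

\section{Concluding remarks}

With suitable weights, the AW-DPD-LASSO keeps its oracle properties under covariate-dependent mislabelling, and the conditions on the coefficient size and on $\eps$ for selection and for normality are optimal.

The results concern Gaussian designs, so they do not contain the fixed-design statements of Basu et al.\ (2021) as special cases. Some tail condition is needed for a threshold below $\eps$: the proof of Theorem~\ref{thm:lower}(a) shows that, in any design with $|x_j|\le A$, a coefficient $2\eps/A$ cannot be distinguished from zero. Outliers in the covariates are not covered. The polynomial running time refers to the selection of variables, not to the global minimization in the final DPD fit. The constants in Algorithm~1 were chosen for the proofs and would need calibration in practice.

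\appendix

\section{Calculations for Section \ref{sec3}}

\subsection*{Proof of Theorem \ref{thm:lower}}

(a) Let $\delta=c_0\tau_n$, with $c_0$ small enough that $\delta\le1/2$, and let $a=(B^2-\delta^2)^{1/2}\ge B/2$. Consider the parameters $ae_1+\delta e_j$, $j=2,\dots,p$. Put
\[
\pi_0=\pi(ax_1),\qquad \pi_j=\pi(ax_1+\delta x_j),\qquad q_0=(1-\eps)\pi_0+\eps/2 .
\]
Let $q_j(x)$ be the point of $[(1-\eps)\pi_j,(1-\eps)\pi_j+\eps]$ nearest to $q_0(x)$. By \eqref{interval}, $P(Y=1\mid x)=q_j(x)$ is admissible for the $j$th parameter. As $\pi'\le1/4$, we have $q_j=q_0$ whenever $\delta|x_j|\le2\eps$.

In general $q_j$ lies between $q_0$ and $(1-\eps)\pi_j+\eps/2$. Monotonicity and joint convexity of the Bernoulli Kullback--Leibler divergence therefore give
\[
d_{KL}(q_j,q_0)\le d_{KL}(\pi_j,\pi_0)\le\tfrac12\delta^2x_j^2e^{\delta|x_j|}\pi'(ax_1).
\]
The last step is Taylor's formula for $\log(1+e^u)$, with $\pi'(u+v)\le e^{|v|}\pi'(u)$. Given $x_j$, the density of $ax_1$ is at most $C/B$. By Cauchy--Schwarz, the divergence between the laws of the samples generated by $q_j$ and $q_0$ is at most
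\[
CN\delta^2E\big[x_j^2e^{|x_j|}1\{\delta|x_j|>2\eps\}\big]\le CN\delta^2\exp\{-\eps^2/(K\delta^2)\}.
\]
Either $\delta\le2c_0\sqrt{\ell/N}$ or $\delta\le2c_0\eps/\sqrt{\log(e+N\eps^2/\ell)}$. If $4Kc_0^2\le1$, the bound is at most $Cc_0^2\ell$ in both cases, and this is at most $\ell/8$ for small $c_0$. By Fano's inequality the average error probability is at least $1-(\ell/8+\log2)/\log(p-1)\ge1/2$.

(b) Two intervals of the form \eqref{interval} intersect when the two values of $\pi$ differ by at most $\eps/(1-\eps)$. We have $|\pi((1+\eps)t)-\pi(t)|\le\eps|t|\pi'(t)\le\eps$, so a common law exists. Suppose that $T$ has both normal limits, with scale $\sigma_n$ at $\beta$. Under the common law, the limit at $(1+\eps)\beta$ gives $P(T\le(1+\eps)B)\to1/2$. The limit at $\beta$ shows that this probability is $\Phi(\eps B/\sigma_n)+o(1)$. Hence $\eps B/\sigma_n\to0$, and so $\eps\sqrt N\to0$.

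(c) Here $|\pi(t)-1/2|\le1/2\le\eps/(1-\eps)$, so the intervals again intersect. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:mle}}

A root with fitted predictors $u_i$ satisfies
\[
0=\frac1N\sum_i\{\pi(u_i)-\pi(t_i)\}t_i+\frac1N\sum_i\{\pi(t_i)-Y_i^*\}t_i+\frac1N\sum_{i\text{ flipped}}|t_i| .
\]
In the stated neighbourhood, $|u_i-t_i|\le CAN^{-1/2}(1+|t_i|)$. For large $N$ the first term is then bounded, uniformly, by $CAN^{-3/2}\sum_ie^{-|t_i|/4}$. This is $O_P(N^{-1/2})$, because $t$ has density at most $1/B$. The second term is centred with variance $O(1/N)$. With probability tending to one, at least $cn\eps$ flipped observations have $|t_i|\ge B$. The third term is then at least $c\eps B^2\gg N^{-1/2}$, so the equation cannot hold. \hfill$\square$

\section{Lemmas required}

Assume (B1)--(B4). Constants $c,C>0$ may depend on $K,\eps_0$ and on tuning constants already fixed. They never depend on later tuning constants or on $C_0$. We write ``w.h.p.'' for probability at least $1-Cp^{-4}$, conditionally on the data used earlier. At most $Cp\ell$ such events are needed. Since $p\ge n\ge C_0\ell$, they hold together with probability at least $1-1/p$. The conclusions of Lemmas \ref{lem:step1}--\ref{lem:step3} hold on their intersection.

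We use Hoeffding's and Bernstein's inequalities, and the usual tail bounds for $\chi^2$ variables and for the uniform law on a sphere. We also use three published results.
\begin{enumerate}
\item[(F1)] (Vershynin, 2018, Theorem 4.6.1.) If $Z$ is an $m\times d$ standard Gaussian matrix and $m\ge C(d+\ell)$, then w.h.p.\ $Z^TZ\succeq mI/4$.
\item[(F2)] (Raskutti et al., 2010, Theorem 1.) If $X$ has $m$ independent $N(0,\Gamma)$ rows in $\mathbb R^p$, then with probability at least $1-Ce^{-cm}$, for all $v$,
\[
\|Xv\|/\sqrt m\ge\tfrac14\|\Gamma^{1/2}v\|-9\big(\max_j\Gamma_{jj}\,\ell/m\big)^{1/2}\|v\|_1 .
\]
\item[(F3)] (Gin\'e and Koltchinskii, 2006, Theorem 3.1, combined with Talagrand's inequality.) Consider a uniformly bounded, pointwise measurable VC-subgraph class of index $d$. For $\sigma\ge n^{-1/2}$ and $a>0$, with probability at least $1-e^{-a}$, the empirical mean $P_n$ satisfies
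\[
\sup_{Ef^2\le\sigma^2}|P_nf-Ef|\le C\sigma\sqrt{\frac{d\log n+a}{n}}+C\,\frac{d\log n+a}{n}.
\]
\end{enumerate}

\begin{lemma}\label{lem:thin}
(i) Thinning by $\gamma$ keeps an observation with probability $(1+\gamma^T\Sigma\gamma)^{-1/2}$. The kept observations are independent, satisfy \eqref{mean}, and have $x\sim N(0,\Sigma_\gamma)$, where $\Sigma_\gamma=(\Sigma^{-1}+\gamma\gamma^T)^{-1}\preceq\Sigma$. Moreover
\begin{equation}\label{var}
v^T\Sigma_\gamma v=\min_a\{(v-a\gamma)^T\Sigma(v-a\gamma)+a^2\}.
\end{equation}
(ii) If $\|\gamma-a_*\beta_0\|\le C$ for some $a_*\in[c,C]$, then
\[
v^T\Sigma_\gamma v\asymp\tn v^2,\qquad \beta_0^T\Sigma_\gamma\beta_0\le C,\qquad (\Sigma_\gamma^{-1})_{jj}\le C(1+\beta_{0j}^2),\qquad 1+\gamma^T\Sigma\gamma\asymp B^2 .
\]
(iii) For all $v$ and $T$, $\|v_T\|\le(1+\|\beta_{0,T}\|)\tn v$.
\end{lemma}

\noindent\textit{Proof.} For (i), multiply the Gaussian density by the acceptance probability. Both sides of \eqref{var} equal $v^T\Sigma v-(\gamma^T\Sigma v)^2/(1+\gamma^T\Sigma\gamma)$. In (ii), the vectors $v-a\gamma$ and $v-aa_*\beta_0$ differ by at most $C|a|$, which gives the first claim. The others follow from $\tn{\beta_0}\le1$, $|\gamma_j|\le C(1+|\beta_{0j}|)$ and $1+\|\gamma\|\asymp B$. For (iii), write $v_T=(v-a\beta_0)_T+a\beta_{0,T}$ with the minimizing $a$. \hfill$\square$

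\begin{lemma}\label{lem:step1}
Step 1 stops before its data run out. Its output has at most $s'$ nonzero entries, and $\|\gamma-a_*\beta_0\|\le C$ for some $a_*\in[c,C]$.
\end{lemma}

\noindent\textit{Proof.} Let $B_0=\|\beta_0\|$, $\theta^*=\bar\beta_0$ and $C_1=e^KW$, and take $W\ge16/\kappa$. At iteration $k$ write $\theta=\theta_k$ and $r=r_k$. Put
\[
g=E\widehat g,\qquad \widetilde g=g+\kappa\sign(1-\|\theta\|)\bar\theta .
\]
Let $v$ be the argument of $\mathcal H$, and let $I$ be the set of indices that it keeps. Since thinning decreases the covariance, $\|\widetilde g\|\le2\sqrt K$ and the coordinates of $yx$ are sub-Gaussian with bounded parameter. For large $A_0$, w.h.p.
\begin{equation}\label{noise}
\nu\sqrt{2s'}\,\|\widehat g-g\|_\infty\le h .
\end{equation}
The vector $\theta_{k+1}$ is a best $s'$-sparse approximation of $v_{I\cup\Supp(\theta)}$. Hence
\begin{equation}\label{drift}
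\|\theta_{k+1}-\theta_k\|\le2\|(v-\theta)_{I\cup\Supp(\theta)}\|\le Cr_k .
\end{equation}

\emph{Contraction.} Suppose that $B_0r\ge C_1$ and that $D=\theta^*-\theta$ has norm at most $r$. We show that $\|\theta_{k+1}-\theta^*\|\le r_{k+1}$. With $u=x^T\theta^*$, equation \eqref{mean} gives
\[
uE[y\mid x]\ge(1-2\eps)|u|-2|u|e^{K-B_0|u|}\ge|u|/3-r/W .
\]
Let $\theta\neq0$, and let $\phi$ be its angle with $\theta^*$. Then $\phi\le\pi/2$, because $\|D\|\le1$. Under the thinning in (b), equation \eqref{var} gives $\sd(u)\ge K^{-1/2}\sin\phi$ and $\sd(\theta^Tx)\le r/W$. Thus
\[
g^T\theta^*\ge2\kappa\sin\phi-r/W,\qquad g^T\theta\le r/W .
\]
Also $\bar\theta^TD=(1-\|\theta\|)-(1-\cos\phi)$, where $1-\cos\phi\le\sin\phi$, and $\|D\|\le\sqrt2\sin\phi+|1-\|\theta\||$. Therefore
\[
\widetilde g^TD\ge\kappa\big(\sin\phi+|1-\|\theta\||\big)-2r/W\ge\kappa\|D\|/2-2r/W .
\]
The final bound also holds for $\theta=0$, since then $\sd(u)\ge K^{-1/2}$. It follows that
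\[
\|D-\nu r\widetilde g\|^2\le\|D\|^2-\nu\kappa r\|D\|+(4\nu/W+4K\nu^2)r^2\le(1-\nu\kappa/2)r^2\le(1-3h)^2r^2 .
\]
By \eqref{noise}, $\|(v-\theta^*)_{I\cup S}\|\le(1-2h)r$. Now $\theta_{k+1}-\theta^*=(v-\theta^*)_{I\cup S}-v_{S\setminus I}$, and
\[
\|v_{S\setminus I}\|^2\le\frac{s}{s'-s}\|v_{I\setminus S}\|^2\le h^2\|(v-\theta^*)_{I\cup S}\|^2 .
\]
Hence $\|\theta_{k+1}-\theta^*\|\le(1+h)(1-2h)r\le r_{k+1}$. By induction, $\|\theta_k-\theta^*\|\le r_k$ up to and including the first index $k_1$ with $B_0r_{k_1}<C_1$.

\emph{Stopping.} Let $r\le1/W$, and let $u'=\bar\theta^Tx$ under the thinning in (a).

If $k<k_1$, then $\sd(u')\ge Wr/\sqrt{K+1}$ and $E|\eta/B_0-u'|\le3\sqrt K\,r$. Outside an event of probability $C(K)W^{-1/2}$ we thus have $|u'|\ge2\sqrt W r$ and $|\eta/B_0-u'|\le\sqrt Wr$. These inequalities give $\eta\sign(u')\ge W^{3/2}$. By \eqref{mean},
\[
E[y\sign(u')]\ge1-2\eps_0-C(K)W^{-1/2}\ge1/3+c
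\]
for large $W$. So w.h.p.\ the algorithm does not stop at $k$.

For any $k$ with $\theta\ne0$, write $t=au'+t'$, with $t'$ independent of $u'$ and $|a|\le KB_0$. The thinning depends only on $u'$, so it preserves this independence, and $\sd(u')\le Wr$. Since $\sign(u')$ is centred and independent of $t'$,
\[
E[y\sign(u')]\le\eps_0+KB_0Wr/2 .
\]
This is at most $1/3-c$ once $B_0r\le c_1$, for a small constant $c_1$. The algorithm then stops w.h.p. If $\theta=0$ it stops surely. The stopping index $\widehat k$ therefore satisfies $\widehat k\ge k_1$ and $r_{\widehat k}\asymp1/B$.

\emph{Conclusion.} If $B_0<C_1$, then $\|\gamma\|\le C$ and we take $a_*=1$. Otherwise, summing \eqref{drift} from $k_1$ gives
\[
\|\bar\theta_{\widehat k}-\theta^*\|\le2\|\theta_{\widehat k}-\theta^*\|\le C/B,
\]
and we take $a_*=1/(Br_{\widehat k})$. Finally $\|\theta_k\|\le C$ by \eqref{drift}, so the acceptance probabilities at iteration $k$ are at least $cr_k$. That iteration reads w.h.p.\ at most $Cm_0/r_k$ observations. The total is at most $Cm_0B$, which is less than $n/3$ by (B3). \hfill$\square$

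\medskip
Until the end of the proof of Theorem~\ref{thm:select}, we condition on $\gamma$ and $m$, and moments refer to the law thinned by $\gamma$. Lemma~\ref{lem:thin}(ii) applies, so $\Var(t)\le C$ and w.h.p.\ $m\asymp N$. In particular, $\lambda_0\sqrt s$ is as small as we wish when $C_0$ is large.

\begin{lemma}\label{lem:step2}
The set produced by Step 2 satisfies $|M|\le Cs$ and $\|\beta_{0,M^c}\|\le C(\eps+\lambda_0)$.
\end{lemma}

\noindent\textit{Proof.} Clearly $|M|\le s'+s$. Lemma~\ref{lem:step1} gives $\|\beta_{0,M_0^c}\|\le C_2$ for a constant $C_2\ge1$. Since $M\supset M_0$, we may assume that $\beta_0\ne0$ and that $\eps\le\eps_1$, for a small constant $\eps_1$ chosen below.

\emph{An auxiliary least squares fit.} Put
\[
\kappa_0=2(1-\eps)E\pi'(\eta)\in[c,1/2],\qquad \mu=\kappa_0\beta_0,\qquad f(t)=(1-\eps)\tanh(\eta/2)-\kappa_0t .
\]
Gaussian integration by parts gives $E[tf(t)]=0$. By \eqref{mean},
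\[
\mathbf y=X\mu+\mathbf f+\boldsymbol\xi+\eps\mathbf q,
\]
where $\mathbf f$ and $\mathbf q$ have entries $f(t_i)$ and $q(x_i)$. Given $X$, the entries of $\boldsymbol\xi$ are independent, centred and bounded by $2$.

Let $a(X)\in\mathbb R^m$ satisfy $a(OX)=Oa(X)$ for all orthogonal matrices $O$. We claim that w.h.p.
\begin{equation}\label{equiv}
|a^T(\mathbf f+\boldsymbol\xi)|\le C\|a\|\sqrt\ell .
\end{equation}
For $\boldsymbol\xi$ this is Hoeffding's inequality. Let $\mathbf t=X\beta_0$. By Bernstein's inequality, w.h.p.\ $\|\mathbf f\|\le C\sqrt m$ and the projection of $\mathbf f$ on $\mathbf t$ has norm at most $C\sqrt\ell$. Given $\mathbf t$, the vector $\mathbf f$ is fixed, and the law of $X$ is invariant under orthogonal maps that fix $\mathbf t$. So the projection of $a$ on $\mathbf t^\perp$ has a uniformly distributed direction. Its inner product with $\mathbf f$ is w.h.p.\ at most $C\|a\|\|\mathbf f\|\sqrt{\ell/m}$ in absolute value. This proves \eqref{equiv}.

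Let $\mu^o$ be the least squares fit of $\mathbf y-\eps\mathbf q$ on $X_S$, extended by zeros. Let $\Pi$ be the projection on the column space of $X_S$. We apply \eqref{equiv} to two families of vectors. The first is $a=(I-\Pi)X_j$, $j\le p$, for which $\|a\|\le C\sqrt m$ w.h.p. The second is $a=X_S(X_S^TX_S)^{-1}e_j$, $j\in S$, for which $\|a\|^2\le4(\Sigma_\gamma^{-1})_{jj}/m$ by (F1). Put $\lambda_1=A_1\lambda_0$. For large $A_1\ge2$ we obtain
\begin{equation}\label{oracle}
\Big\|\frac{X^T(\mathbf y-\eps\mathbf q-X\mu^o)}m\Big\|_\infty\le\frac{\lambda_1}2,\qquad
|\mu^o_j-\mu_j|\le C(1+|\beta_{0j}|)\lambda_0\le\frac{|\mu_j|}2\quad(j\in S).
\end{equation}
The last inequality uses (B3) and (B4). The vector in the first bound vanishes on $S$.

\emph{Curvature.} Apply (F2) after whitening the block $x_S$. In the new coordinates, $v$ has $\ell_1$ norm at most $\sqrt s\,\|\Sigma_\gamma^{1/2}v_S\|+\|v_{S^c}\|_1$. By Lemma~\ref{lem:thin},
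\[
\|\Sigma_\gamma^{1/2}v_S\|\le\|\Sigma_\gamma^{1/2}v\|+\sqrt K\|v_{S^c}\|\le C\tn v .
\]
As $\lambda_0\sqrt s$ is small, w.h.p.
\begin{equation}\label{RE}
\|Xv\|/\sqrt m\ge c\tn v-C\lambda_0\|v_{S^c}\|_1\qquad\text{for all }v .
\end{equation}

\emph{Iteration.} Let $d_k=\lambda_1|S\triangle M_k|^{1/2}$. We prove by induction that $d_k\le\eps_1$ and $\|\beta_{0,M_k^c}\|\le C_2$. This holds for $k=0$ by (B3). Assume it for $k-1$, and put $D=\mu^k-\mu^o$. Comparing the objective at $\mu^k$ and $\mu^o$ and using \eqref{oracle}, we get
\[
\frac{\|XD\|^2}{2m}\le\frac{\lambda_1}2\|D_{S^c}\|_1+\eps\frac{\|XD\|}{\sqrt m}+\lambda_1\|D_{S\setminus M_{k-1}}\|_1-\lambda_1\|D_{S^c\setminus M_{k-1}}\|_1 .
\]
Rearranging and using Lemma~\ref{lem:thin}(iii),
\[
\frac{\|XD\|^2}{4m}+\frac{\lambda_1}2\|D_{S^c}\|_1\le\eps^2+\lambda_1\|D_{S\triangle M_{k-1}}\|_1\le\eps^2+Cd_{k-1}\tn D=:\Lambda .
\]
Then \eqref{RE} gives $c\tn D\le2\sqrt\Lambda+C\Lambda$. For small $\eps_1$ this implies
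\begin{equation}\label{Dbound}
\tn D\le C_3(\eps+d_{k-1})\le\kappa_0/8 .
\end{equation}
Together with Lemma~\ref{lem:thin}(iii), this shows that for any set $T$
\begin{equation}\label{absorb}
\|\mu_T\|\le4\|D_T\|\quad\Longrightarrow\quad\|D_T\|\le2\tn D\ \text{ and }\ \|\beta_{0,T}\|\le8\tn D/\kappa_0\le1 .
\end{equation}
Indeed, the premise gives $\|D_T\|\le(1+4\|D_T\|/\kappa_0)\tn D\le\tn D+\|D_T\|/2$.

Take $A_2=4C_3A_1$ and $T=S\triangle M_k$. For $j\in M_k\setminus S$ we have $|D_j|>A_2\lambda_0$. For $j\in S\setminus M_k$, (B4) and \eqref{oracle} give
\[
|D_j|\ge|\mu_j|/2-A_2\lambda_0\ge|\mu_j|/4\ge A_2\lambda_0 .
\]
So \eqref{absorb} applies. It yields $\|\beta_{0,M_k^c}\|\le1$ and
\[
d_k\le(A_1/A_2)\|D_T\|\le(\eps+d_{k-1})/2\le\eps_1 .
\]
This completes the induction. At the last iteration $d_{k-1}\le\eps+2/n$, so $\tn D\le C(\eps+\lambda_0)$ by \eqref{Dbound}.

Let $I$ index the $s$ largest entries of the last $\mu^k$. As $|I\setminus S|\ge|S\setminus I|$, we have $\|\mu^k_{S\setminus I}\|\le\|\mu^k_{I\setminus S}\|=\|D_{I\setminus S}\|$. Hence $\|\mu_{S\setminus I}\|\le2\|\mu^o_{S\setminus I}\|\le4\|D_{S\triangle I}\|$. Now \eqref{absorb} with $T=S\triangle I$ proves the lemma. \hfill$\square$

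\medskip
Consider a round of Step~3 with current set $M$. Write
\[
x_j-E[x_j\mid x_{M\setminus\{j\}}]=\sigma_jz_j,\quad \Var(z_j)=1,\qquad \chi_j=\Cov(z_j,t),\qquad \delta=\bar\eps/\sqrt L .
\]

\begin{lemma}\label{lem:step3}
There is a constant $C_4$, independent of $A_3$ and $A_4$, such that the following holds in every round and for every $j$. If $|\chi_j|\le\zeta\delta/2$, then $j$ is not flagged. If $|\chi_j|\ge C_4\delta$, then $j$ is flagged and $\sign(T_j)=\sign(\chi_j)$.
\end{lemma}

\noindent\textit{Proof.} By (B3), $\bar\eps\le\eps_0$. Also $4\le2\log A_4\le L\le\log m\le\ell$, and
\begin{equation}\label{block}
m'\ge\frac{cm}{A_3L}=\frac{c\,\ell e^L}{A_3L\bar\eps^2}.
\end{equation}
The first expression shows that $m'/s$ is large when $C_0$ is large. The second shows that $m'/(J+\ell)$ is large when $A_4$ is large. Since $|M|\le Cs+J$, we may assume that $m'$ is a large multiple of $|M|+\ell$.

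\emph{The estimated residual.} Let $\widetilde x$ be $x_{M\setminus\{j\}}$ after whitening, and let $\widetilde X$ be its design matrix in the first block. Then $\widehat z_j/\sigma_j=z_j-\varphi^T\widetilde x$, where $\varphi\sim N(0,(\widetilde X^T\widetilde X)^{-1})$ given $\widetilde X$. Moreover $m'\widehat\sigma_j^2/\sigma_j^2$ is chi-squared with $m'-|M\setminus\{j\}|$ degrees of freedom, and $\|\Cov(\widetilde x,t)\|\le\sd(t)\le C$. By (F1) and \eqref{block}, w.h.p.\ $\|\varphi\|\le1$, $\widehat\sigma_j^2/\sigma_j^2\in[1/2,2]$ and
\[
|\varphi^T\Cov(\widetilde x,t)|\le C\sqrt{\ell/m'}\le C\sqrt{A_3}\,Le^{-L/2}\delta\le\zeta\delta/2
\]
for large $A_4$.

Condition on the first block. The variable $Z=\widehat z_j/\sd(\widehat z_j)$ is standard normal, and $\widehat\chi=\Cov(Z,t)$ satisfies
\begin{equation}\label{chi}
\big|(1+\|\varphi\|^2)^{1/2}\,\widehat\chi-\chi_j\big|\le\zeta\delta/2 .
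\end{equation}
The observations entering $T_j$ are those with $|Z|>R'$, for some $R'\in[R/2,2R]$.

\emph{The tail average.} We have $P(|Z|>R')\ge ce^{-L/4}$. By \eqref{block}, the number of observations entering $T_j$ is w.h.p.\ at least $c\ell e^{3L/4}/(A_3L\bar\eps^2)$. For large $A_4$, Hoeffding's inequality shows that w.h.p.\ $T_j$ is within $\zeta\bar\eps$ of $E[y\sign(Z)\mid|Z|>R']$.

Write $t=\widehat\chi Z+t'$, with $t'$ independent of $Z$, and put
\[
G(u)=E\big[\pi(b_0+t'+u)-\pi(b_0+t'-u)\big].
\]
By \eqref{mean} and the symmetry of $Z$,
\begin{equation}\label{Tj}
\Big|T_j-(1-\eps)E\big[G(\widehat\chi|Z|)\,\big|\,|Z|>R'\big]\Big|\le(1+\zeta)\bar\eps .
\end{equation}
The function $G$ is odd and increasing, with $G'\le1/2$. Uniformly over $|b_0|\le K$ and $\Var(t')\le C$, it tends to $1$ at infinity, and $G'$ is bounded below on bounded intervals. Since $\zeta'<1$, it follows that $G(u)\ge\min\{cu,\zeta'\}$ for $u\ge0$.

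If $|\chi_j|\le\zeta\delta/2$, then $|\widehat\chi|\le\zeta\delta$ by \eqref{chi}. As $E[|Z|\mid|Z|>R']\le R'+1\le\sqrt L$, inequality \eqref{Tj} gives $|T_j|\le(1+3\zeta/2)\bar\eps$. So $j$ is not flagged.

If $\chi_j\ge C_4\delta$ with $C_4$ large, then $\widehat\chi R'\ge C_4\bar\eps/16$. Because $(2+3\zeta)\bar\eps/(1-\eps_0)\le\zeta'$, we get $G(\widehat\chi R')\ge(2+3\zeta)\bar\eps/(1-\eps_0)$. Then \eqref{Tj} gives $T_j\ge(1+2\zeta)\bar\eps$. The case $\chi_j\le-C_4\delta$ is symmetric. \hfill$\square$

\section{Proofs of the main theorems}

\subsection*{Proof of Theorem \ref{thm:select}}

We first record two facts about $\delta$. If $\bar\eps=A_4\lambda_0$, then $\delta\le C\lambda_0$. Otherwise $\bar\eps=\eps$ and $\log(e+N\eps^2/\ell)\le CL$. In both cases $\delta\le C\tau_n$. Next, either $\bar\eps\le\sqrt{\lambda_0}$ or $L\ge\log(1/\lambda_0)$. Hence $\delta$ is as small as we wish when $C_0$ is large.

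Let $V(M)=\Var(t\mid x_M)$. At the start of Step~3, Lemma~\ref{lem:step2} gives
\[
V(M)\le K\|\beta_{0,M^c}\|^2\le C\bar\eps^2=CL\delta^2,
\]
with $C$ independent of $A_3$ and $A_4$. Adding a flagged $j\notin M$ lowers $V(M)$ by $\chi_j^2$, which exceeds $\zeta^2\delta^2/4$ by Lemma~\ref{lem:step3}. So there are at most $4CL/\zeta^2$ additions. For large $A_3$ the algorithm therefore returns within $J$ rounds.

In the final round no $j\notin M$ is flagged, so $|\chi_j|<C_4\delta$ for all these $j$. By (B4),
\[
V(M)=\sum_{j\notin M}\beta_{0j}\sigma_j\chi_j\le\sqrt K\,C_4\delta\,\|\beta_{0,M^c}\|_1\le\frac C{C_0}\|\beta_{0,M^c}\|^2 .
\]
On the other hand, $V(M)$ is the minimum of $v^T\Sigma_\gamma v$ over all $v$ with $v_{M^c}=\beta_{0,M^c}$. Since $\|\beta_{0,M^c}\|\le C_2$, Lemma~\ref{lem:thin}(ii)--(iii) gives $V(M)\ge c\|\beta_{0,M^c}\|^2$. For large $C_0$ the two bounds force $S\subset M$.

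Consequently $\chi_j=\beta_{0j}\sigma_j$ for every $j\in M$. If $j\in M\setminus S$, then $\chi_j=0$ and $j$ is not flagged. If $j\in S$, then $\sigma_j^2\ge1/(\Sigma_\gamma^{-1})_{jj}\ge c/(1+\beta_{0j}^2)$. Hence
\[
|\chi_j|\ge c\min\{|\beta_{0j}|,1\}\ge C_4\delta
\]
by (B4) and the two facts about $\delta$. By Lemma~\ref{lem:step3}, $j$ is flagged and $\sign(T_j)=\sign(\beta_{0j})$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:rate}}

Moments now refer to the original law, and constants may also depend on $\alpha$. With $\bar\alpha=\min\{\alpha,1\}$ we have
\begin{equation}\label{decay}
0<\omega\le1,\qquad \omega(u)+|\omega'(u)|+|\omega''(u)|\le Ce^{-\bar\alpha|u|}.
\end{equation}

\emph{Reduction to the true model.} With probability at least $1-2/p$ we have $\Supp(\widetilde\beta)=S$ and $\max_jn^{-1}\sum_i|x_{ij}|\le2\sqrt K$. The loss is $(1+\alpha)$-Lipschitz. By the choice of $\lambda$, replacing a nonzero $\beta_{S^c}$ by zero strictly decreases \eqref{obj}. It therefore suffices to study the unpenalized problem on $S$. That problem does not involve $\widetilde\beta$, so the reuse of the sample is harmless.

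Put $z=\big(1,\,x_S^T(I+\beta_{0,S}\beta_{0,S}^T)^{1/2}\big)^T$, and reparametrize by
\[
u:=b+x^T\beta=\eta+z^T\vartheta,\qquad \|\vartheta\|^2=(b-b_0)^2+\tn{\beta-\beta_0}^2 .
\]
Let $\widetilde t=t/\min\{1,\sd(t)\}$, so that $1\le\sd(\widetilde t)\asymp B$. Write $z^T\vartheta=a_0+a_1\widetilde t+\xi$, where $\xi$ is centred normal and independent of $t$. Thinning by $\beta_0$ leaves $\xi$ unchanged and replaces $\Var(t)$ by $\Var(t)/(1+\Var(t))$. So Lemma~\ref{lem:thin}(ii) with $\gamma=\beta_0$ shows that
\[
a_0^2+a_1^2+\Var(\xi)\asymp\|\vartheta\|^2 .
\]
Fix a constant $r_*>0$ such that $|a_0|,|a_1|,\sd(\xi)\le1/2$ when $\|\vartheta\|\le r_*$. For such $\vartheta$, and fixed $a>0$ and $k\ge0$,
\begin{align}
E\big[e^{-a|t|+a|z^T\vartheta|}|z^T\vartheta|^k\big]&\le C_{a,k}\|\vartheta\|^k/B,\label{up}\\
E\big[(z^T\vartheta)^21\{|\widetilde t|\le1,|\xi|\le1\}\big]&\ge c\|\vartheta\|^2/B.\label{low}
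\end{align}
To see \eqref{up} when $\sd(t)\ge1$, note that the exponent is at most $-a|t|/2+a(1+|\xi|)$ and that $t$ has density at most $C/B$. When $\sd(t)<1$ we have $B\le\sqrt K$, and Gaussian moments suffice. In \eqref{low} the cross terms vanish by symmetry, and $\widetilde t$ has density at least $c/B$ on $[-1,1]$.

\emph{The population objective.} The loss difference, divided by $1+\alpha$, is
\[
f_\vartheta=\int_\eta^u\omega(v)\{\pi(v)-Y\}\,dv .
\]
Define
\[
F_\vartheta=\Big|\int_\eta^u\omega(v)\,dv\Big|,\qquad \mathcal R(\vartheta)=E\int_\eta^u\omega(v)\{\pi(v)-\pi(\eta)\}\,dv .
\]
Then $|f_\vartheta|\le F_\vartheta\le C$, and $|Ef_\vartheta-\mathcal R|\le\eps EF_\vartheta$ by \eqref{interval}. The integral in $\mathcal R$ is nonnegative and nondecreasing along rays from $\vartheta=0$. For $\|\vartheta\|\le r_*$, the bounds \eqref{decay}--\eqref{low} give
\begin{equation}\label{local}
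EF_\vartheta\le C\|\vartheta\|/B,\qquad EF_\vartheta^2\le C\|\vartheta\|^2/B,\qquad \mathcal R\ge c\|\vartheta\|^2/B .
\end{equation}

Now let $\|\vartheta\|>r_*$. Monotonicity gives $\mathcal R\ge c/B$. We show that $EF_\vartheta\le C\mathcal R$. Let $\mathcal E=\{u\sign(\eta)\le1\}$. On $\mathcal E\cap\{|\eta|>2\}$ the integral in $\mathcal R$ is at least a positive constant. Hence
\[
P(\mathcal E)\le C/B+C\mathcal R\le C\mathcal R .
\]
Outside $\mathcal E$, $u$ and $\eta$ have the same sign, so $F_\vartheta\le C(e^{-\bar\alpha|u|}+e^{-\bar\alpha|\eta|})$. The second term has mean at most $C/B\le C\mathcal R$. For the first, note that $u\sim N(b,\sigma^2)$ for some $\sigma\ge0$.
\begin{itemize}
\item If $|b|<\sigma$, then $Ee^{-\bar\alpha|u|}\le C\min\{1,1/\sigma\}\le CP(|u|\le1)\le CP(\mathcal E)$.
\item If $|b|\ge\sigma$, say $b\ge0$, then $P(\mathcal E)\ge P(u\ge0,\eta<0)\ge1/3-C/B$. This forces $\mathcal R\ge c$, and the bound is trivial.
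\end{itemize}
So $EF_\vartheta\le C\mathcal R$ in both cases.

Combining the two ranges, for every $\vartheta$ we have $Ef_\vartheta^2\le C\mathcal R$ and $EF_\vartheta\le C(\sqrt{\mathcal R/B}+\mathcal R)$. For small $\eps_*$ it follows that
\[
Ef_\vartheta\ge\mathcal R/2-C\eps^2/B .
\]

\emph{The empirical objective.} The loss is a monotone function of $y(b+x_S^T\beta_S)$. Hence $\{f_\vartheta\}$ is a VC-subgraph class of index $O(s)$. Apply (F3) with $a=3s\log n$ at the $O(\log n)$ dyadic values of $\sigma$. With probability at least $1-n^{-s}$, for all $\vartheta$,
\[
P_nf_\vartheta\ge Ef_\vartheta-C\sqrt{\frac{\mathcal R\,s\log n}n}-C\frac{s\log n}n
\ge\frac{\mathcal R}4-\frac CB\Big(\eps^2+\frac{s\log n}N\Big).
\]
For small $\eps_*$ and large $C_0$, the right side is positive whenever $\|\vartheta\|>r_*$. By \eqref{local}, the closed set $\{\vartheta:P_nf_\vartheta\le0\}$ then lies in the ball of radius $C(\eps+\sqrt{s\log n/N})$. This set contains $0$. So a global minimizer exists, and every global minimizer lies in that ball. \hfill$\square$

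\subsection*{Proof of Theorem \ref{thm:normal}}

Keep the preceding notation, and define
\[
U=\frac1N\sum_i\psi(\eta_i,Y_i)z_i,\qquad H_n=\frac1N\sum_i\psi'(\eta_i,Y_i)z_iz_i^T,
\]
\[
H=B\,E[\omega(\eta)\pi'(\eta)zz^T],\qquad \Omega=B\,E[\omega(\eta)^2\pi'(\eta)zz^T].
\]
By \eqref{up} and \eqref{low}, the eigenvalues of $H$ and $\Omega$ lie in $[c,C]$. By \eqref{interval}, \eqref{decay} and \eqref{up},
\begin{equation}\label{bias}
\|EU\|+\|EH_n-H\|+\|N\Cov(U)-\Omega\|\le C\eps=o(N^{-1/2}).
\end{equation}
In particular $\|U\|=O_P(\sqrt{s/N})$.

Fix a deterministic unit vector $v$, and let $g(x,Y)$ satisfy $|g|\le Ce^{-c|t|}(1+|v^Tz|)$. By \eqref{up} and H\"older's inequality, the matrix $N^{-1}\sum_ig_iz_iz_i^T$ has a mean of bounded norm. Its entries, in any fixed orthonormal basis, have variance at most $C/N$. So it differs from its mean by $O_P(s/\sqrt N)=o_P(1)$, and its product with $v$ differs from its mean by $O_P(\sqrt{s/N})$. Thus
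\begin{equation}\label{mat}
\Big\|\frac1N\sum_ig_iz_iz_i^T\Big\|=O_P(1),\quad \|H_n-H\|=o_P(1),\quad \|(H_n-H)v\|=O_P(\sqrt{s/N}).
\end{equation}

We have $\|z_i\|^2=1+\|x_{i,S}\|^2+t_i^2$ and $\max_i\|x_{i,S}\|^2=O_P(s+\log n)$. Theorem~\ref{thm:rate} and the growth condition therefore give
\[
\max_i\frac{|z_i^T\widehat\vartheta|}{1+|t_i|}=o_P(1).
\]
Expand the score equation and use \eqref{decay}. With probability tending to one,
\[
0=U+H_n\widehat\vartheta+\Xi,\qquad \Xi=\frac1N\sum_i\iota_i\,(z_i^T\widehat\vartheta)^2z_i,\qquad |\iota_i|\le Ce^{-\bar\alpha|t_i|/2}.
\]
Bound one factor $|z_i^T\widehat\vartheta|$ by $o_P(1)(1+|t_i|)$. Cauchy--Schwarz and \eqref{mat} with $g=e^{-\bar\alpha|t|/4}$ then give $\|\Xi\|=o_P(1)\|\widehat\vartheta\|$. Hence $\|\widehat\vartheta\|=O_P(\sqrt{s/N})$.

Next, \eqref{mat} with $g=e^{-\bar\alpha|t|/2}|v^Tz|$ gives $v^T\Xi=O_P(s/N)$. Likewise $v^T(H_n-H)\widehat\vartheta=O_P(s/N)$. As $s=o(\sqrt N)$,
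\[
\sqrt N\,v^TH\widehat\vartheta=-\sqrt N\,v^TU+o_P(1).
\]
By \eqref{bias}, $\sqrt N\,v^TU$ has mean $o(1)$ and variance $v^T\Omega v+o(1)$. By \eqref{up}, the third absolute moments of its summands add up to $O(N^{-1/2})$. Lyapunov's theorem yields
\[
\sqrt N\,v^TH\widehat\vartheta\,/\,(v^T\Omega v)^{1/2}\xrightarrow{\ \mathcal L\ }N(0,1).
\]
Every linear contrast is a multiple of some $v^TH\widehat\vartheta$. Since $N^{-1}H^{-1}\Omega H^{-1}$ is the matrix $n^{-1}H_\alpha^{-1}\Omega_\alpha H_\alpha^{-1}$ written in the coordinates $\vartheta$, the theorem follows. \hfill$\square$

\end{document}
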